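\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
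\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Characterizing the non-outliers rejected by Tukey's biweight posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tukey's biweight loss and a proper prior yield a generalized posterior distribution that is known to reject outliers. In this paper, it is asked which \emph{non-outliers} it rejects as well. An answer is given for every design matrix and every normal prior, when the number $p$ of coefficients is small relative to the sample size $n$. Each observation has a price, which is its share of the information carried by the data and is obtained by submodular minimization. The model has a capacity $J$, about $4.25$ under the recommended calibration. Up to a vanishing proportion of the sample, the observations priced below $J$ are fitted and those priced above $J$ are treated as gross outliers, whereas the M-estimator fits both kinds. When the true coefficients are drawn from the normal prior, no other proper prior recovers the rejected observations. Two sharp thresholds are derived. With normal covariates and a fixed prior variance, the posterior is consistent below $p = 2Jn/\log n$; above, almost all of its marginals revert to those of the prior, while the M-estimator remains consistent for all $p = o(n)$. In a large development triangle, an increasingly vague prior makes the posterior discard the years with the fewest observations, until a proportion $1 - 1/\sqrt{2}$ of the years is lost. The remaining $83\%$ of the data are then discarded at once.
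\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Context}\label{sec:context}

Consider a linear regression of $y_1, \ldots, y_n \in \re$ on $\bx_1, \ldots, \bx_n \in \re^p$, with $p \leq n$. A standard frequentist protection against outliers is to minimize the sum of the biweight losses $\varrho(z) = 1 - (1 - z^2/k^2)_+^3$ of the standardized residuals \citep{beaton}. This loss is bounded, so it is not the negative logarithm of a probability density function (PDF). It defines an \emph{improper model} \citep{jewson}, which can be used in the generalized Bayesian framework of \cite{bissiri}.

\cite{gagnon} propose to combine this model with a proper prior $\pi$, a scale estimate $\hat\sigma > 0$ and a tempering parameter $w > 0$. Writing $u = w(1 - \varrho)$, their generalized posterior is
\begin{equation}\label{eq:post}
 \pi(\dd\bbeta \mid \by) = \frac{\e^{H(\bbeta)}}{Z} \, \pi(\dd\bbeta), \qquad H(\bbeta) = \sum_{i=1}^n u\left(\frac{y_i - \bx_i^T\bbeta}{\hat\sigma}\right), \qquad Z = \int \e^{H} \dd\pi.
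\end{equation}
Note that $0 \leq u \leq w$, and hence $Z \geq 1$. They prove that the terms of diverging outliers disappear from \eqref{eq:post}. They also prove consistency and a Bernstein--von Mises result, with $p$ and $\pi$ fixed, from which they derive the calibration $w \approx 4.83$ for $k = 4.685$. They conclude that the Bayesian and frequentist approaches to robustness are reconciled.

\subsection{Connecting rejection and information}\label{sec:connection}

Two features of that work prompt our question. The model \emph{requires} a proper prior, and a weakly informative normal is used. Also, the larger application is an insurance development triangle with $19$ coefficients and $55$ observations, in which some coefficients are informed by very few data points. Much information is needed to pass from a vague prior to a precise posterior, and a bounded loss lets each observation supply only so much. The posterior may then prefer to declare an ordinary observation an outlier. \emph{Which non-outliers does it reject?}

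It is known that the prior can dominate. \cite{marusic} observe that a posterior based on a bounded loss cannot be moved arbitrarily far by any modification of the data. A draw from such a posterior is also differentially private \citep{mcsherry, wang}, so packing arguments \citep{hardt} show that locating all coefficients requires $nw$ to be at least of order $p \log(\text{range}/\text{precision})$. These arguments concern the data set as a whole and use only the height of the loss. The large-sample results of \cite{miller}, \cite{marusic} and \cite{gagnon} hold the prior and the dimension fixed, a regime in which the phenomenon disappears. To our knowledge, neither the exact threshold nor the set of rejected observations has been identified.

We identify both. In Section~\ref{sec:prices}, we define the capacity $J$ of the model and a price $c_i$ for each observation. The prices do not involve the responses. In Section~\ref{sec:theory}, we show that comparing $c_i$ with $J$ decides whether observation $i$ is fitted, with a non-asymptotic error bound that is uniform over all designs and all prior covariance matrices. We next show that the rejection can be as complete as that of an outlier, and that changing the shape of the prior does not prevent it. For random covariates, we find the exact dimension at which the reconciliation stops. Development triangles are treated in Section~\ref{sec:triangle}. All proofs are in Appendix~\ref{sec:proofs}.

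\subsection{First example}\label{sec:example1}

Suppose that a coefficient is the effect of a category containing one observation. Suppose also that, a priori, it is independent of the other coefficients and normal with standard deviation $\tau$. Given the other coefficients, its prior density is multiplied in \eqref{eq:post} by a factor equal to $1$ outside an interval of length $2k\hat\sigma$. Since $u(z) \leq w(1 - z^2/k^2)$ on $[-k, k]$, the total variation (TV) distance between its posterior and its prior is at most
\begin{equation}\label{eq:single}
 \frac{\hat\sigma}{\tau\sqrt{2\pi}} \int_{-k}^k \e^{u(z)} \, \dd z \leq \frac{k \, \e^w}{\sqrt{2w}} \, \frac{\hat\sigma}{\tau} < 190 \, \frac{\hat\sigma}{\tau}
\end{equation}
under the recommended tuning (see Lemma~\ref{lem:tv}). With $\tau = 10^4 \hat\sigma$, this is below $0.02$, whatever the data. The M-estimator, in contrast, fits the observation exactly. Under a proper model, the conditional posterior would approach the one obtained from a flat prior as $\tau$ grows.

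With $s$ observations in the category, the factor has a peak of height about $\e^{Js}$, where $J$ is the mean of $u$ at an error. Informally, the peak prevails when $\log(\tau/\hat\sigma)/s < J$, and the left-hand side is a price per observation. This is an estimation counterpart of the paradox of \cite{lindley} and \cite{bartlett}. In a general design, the observations share their coefficients, and the difficulty is to find how the total price is divided among them.

\section{Capacity of the model and prices of the observations}\label{sec:prices}

\subsection{Capacity}

We assume that $y_i = \bx_i^T\bbeta_0 + \sigma_0\varepsilon_i$, where $\sigma_0 > 0$ and the $\varepsilon_i$ are independent and identically distributed (IID) with PDF $f_0$. All data points thus follow the same trend. The $\bx_i$ are deterministic, except in Section~\ref{sec:random}. Our condition on $f_0$ is that of \cite{gagnon} without differentiability.

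\begin{Assumption}\label{ass:error}
 The PDF $f_0$ is even and strictly decreasing on $[0, \infty)$, and $\E|\varepsilon_1| < \infty$.
\end{Assumption}

The tuning parameters $k$ and $w$ and the PDF $f_0$ are fixed throughout. Let
\[
 U(t) = \E[u(\varepsilon_1 - t)], \qquad J = U(0) = w\,(1 - \E[\varrho(\varepsilon_1)]).
\]
We call $J$ the \emph{capacity}. It is the average gain in log-likelihood from fitting an observation rather than rejecting it. For standard normal errors, $k = 4.685$ and the calibrated value $w = \E[\varrho''(\varepsilon_1)]^{-1}$, we have $J \approx 4.25$.

\subsection{Prices}

Let $\pi = \cN(\bmu, \bSigma)$, with $\bSigma$ positive definite. For $S \subseteq \{1, \ldots, n\}$, let $\bX_S$ be the matrix with rows $\bx_i^T$, $i \in S$, and define
\[
 \cI(S) = \tfrac12 \log\det\left(\bI + \sigma_0^{-2} \, \bX_S \bSigma \bX_S^T\right), \qquad \cI(B \mid S) = \cI(B \cup S) - \cI(S),
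\]
with $\cI(\emptyset) = 0$. This is the mutual information between $\bbeta$ and the observations in $S$ under normal linear regression. It is a well-known submodular function \citep[see, e.g.,][]{srinivas}.

We divide the total information among the observations as follows. Start from $S_0 = \emptyset$. While $S_{j-1} \neq \{1, \ldots, n\}$, let $S_j$ be a set attaining
\[
 \lambda_j = \min_{S \supsetneq S_{j-1}} \frac{\cI(S) - \cI(S_{j-1})}{|S \setminus S_{j-1}|},
\]
and give each $i \in S_j \setminus S_{j-1}$ the \emph{price} $c_i = \lambda_j$. The most redundant observations are thus the cheapest. We write $c(S) = \sum_{i \in S} c_i$.

The vector $(c_1, \ldots, c_n)$ is the lexicographically optimal base of \cite{fujishige}. It does not depend on how ties are broken, and it can be computed with polynomially many evaluations of $\cI$. We need only the following known properties, which we prove for completeness.

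\begin{Proposition}\label{prop:prices}
 For every $S$, $c(S) \leq \cI(S)$. If $G = \{i : c_i < a\}$ for some $a$, then $c(G) = \cI(G)$, and $c(B) \leq \cI(B \mid G)$ for every $B$ disjoint from $G$.
\end{Proposition}

For example, in a one-way layout whose group means have independent priors with variance $\tau^2$, an observation in a group of size $s$ has price $\log(1 + s\tau^2/\sigma_0^2)/(2s)$.

\section{Rejection of non-outliers}\label{sec:theory}

\subsection{Characterization of the rejected observations}

We measure the error in the fitted value of observation $i$ by $t_i = t_i(\bbeta) = \bx_i^T(\bbeta - \bbeta_0)/\sigma_0$. We also define
\[
 M = \e^{\sqrt{n/p}}, \qquad \Delta = \sqrt{np} + n\,|\log(\hat\sigma/\sigma_0)|, \qquad D^2 = (\bbeta_0 - \bmu)^T\bSigma^{-1}(\bbeta_0 - \bmu).
\]
The quantity $D^2$ measures the conflict between the prior and the true coefficients. Expectation under \eqref{eq:post} is denoted by $\E[\,\cdot \mid \by]$. The following theorem is our main result.

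\begin{Theorem}\label{thm:main}
 Suppose Assumption~\ref{ass:error} holds, and let $\alpha \in (0, 1)$ and $\delta > 0$. There is a constant $C$, depending only on $\alpha$, $\delta$, $k$, $w$ and $f_0$, such that, for every $n \geq p$, every design, every normal prior and every scale estimator, with probability at least $1 - \alpha$,
 \begin{description}
  \item[(a)] $\left|\log Z - \sum_{i=1}^n (J - c_i)_+\right| \leq C(\Delta + D^2)$;
  \item[(b)] the cheap observations are fitted:
  \[
   \E\big[\#\{i : c_i \leq J - \delta, \ |t_i| > \delta\} \,\big|\, \by\big] \leq C(\Delta + D^2);
  \]
  \item[(c)] the expensive observations are rejected:
  \[
   \E\big[\#\{i : c_i \geq J + \delta, \ |t_i| \leq M\} \,\big|\, \by\big] \leq C(\Delta + D^2);
  \]
  \item[(d)] the M-estimator fits both kinds: if $H(\hat\bbeta) \geq \sup H - 1$, then $\#\{i : |t_i(\hat\bbeta)| > \delta\} \leq C\Delta$.
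 \end{description}
\end{Theorem}

The bounds are informative in the following regime, in which $p$, the design, the prior, $\bbeta_0$ and $\sigma_0$ may all depend on $n$.

\begin{Assumption}\label{ass:regime}
 As $n \to \infty$, $p/n \to 0$, $D^2 = O(p)$ and $\hat\sigma/\sigma_0 \to 1$ in probability.
\end{Assumption}

The condition on $D^2$ holds for a typical draw from the prior, so it excludes prior--data conflict. Under Assumption~\ref{ass:regime}, all the bounds in Theorem~\ref{thm:main} are $o_P(n)$, and $M \to \infty$. Result (c) then says that the posterior misses the expensive observations by a diverging number of error scales, which gives them zero weight.

Result (a) extends the leading terms of the Laplace approximation of \cite{gagnon}. It reads $\log Z \approx nJ - \sum_i \min(c_i, J)$. When all prices are below $J$, the sum is $\cI(\{1, \ldots, n\})$, the usual log-determinant penalty. In general, the contribution of each observation to that penalty is capped at $J$.

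\subsection{Whole rejection}

The robustness theorem of \cite{gagnon} states that the posterior converges to the one computed without the outliers. The same can happen to non-outliers. We write $\pi(\,\cdot \mid \by_S)$ for \eqref{eq:post} with the sum restricted to $i \in S$ and the same $\hat\sigma$.

\begin{Theorem}\label{thm:whole}
 Suppose Assumptions~\ref{ass:error}--\ref{ass:regime} hold. Let $\delta > 0$, let $\Gamma_n/(p\log n) \to \infty$, and set
 \[
  G = \{i : c_i < J + \delta\}, \qquad A = \{i : \cI(\{i\} \mid G) \geq \Gamma_n\}.
 \]
 Then, in probability,
 \begin{description}
  \item[(a)] $\pi(|y_i - \bx_i^T\bbeta| > k\hat\sigma \text{ for all } i \in A \mid \by) \to 1$;
  \item[(b)] $\TV\big(\pi(\,\cdot \mid \by), \pi(\,\cdot \mid \by_{A^{\mathsf c}})\big) \to 0$.
 \end{description}
\end{Theorem}

The set $A$ consists of the expensive observations that are very poorly predicted from those in $G$. Unlike Theorem~\ref{thm:main}, this result allows no exceptional observation. It applies, for instance, to the expensive groups of a one-way layout with $p$ fixed and $\log(\tau/\sigma_0)$ proportional to $n$.

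\subsection{Other prior distributions}

One may suspect that the normal prior is to blame, and that a heavy-tailed or hierarchical prior would solve the problem. It does not if $\bSigma$ describes the actual uncertainty about the coefficients.

\begin{Theorem}\label{thm:noprior}
 Suppose Assumption~\ref{ass:error} holds, and let $\alpha \in (0,1)$ and $\delta > 0$. Draw $\bbeta_0$ from $\cN(\bmu, \bSigma)$, independently of the errors, and compute the prices from $\bSigma$. Let $\pi'$ be any proper prior, possibly depending on the design, $\bmu$, $\bSigma$ and $\sigma_0$. With probability at least $1 - \alpha$, the posterior \eqref{eq:post} based on $\pi'$ satisfies
 \[
  \int \#\{i : c_i \geq J + \delta, \ |t_i(\bbeta)| \leq M\} \, \pi'(\dd\bbeta \mid \by) \leq C\Delta,
 \]
 where $C$ depends only on $\alpha$, $\delta$, $k$ and $w$.
\end{Theorem}

Here $D^2$ has a $\chi^2_p$ distribution, so Theorem~\ref{thm:main} shows that the normal prior fits the cheap observations. Apart from prices near $J$ and $O(\Delta)$ exceptions, it therefore fits every observation that any proper prior can fit.

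\begin{Remark}
 Replacing $m$ data points by arbitrary ones changes $H$ by at most $wm$, for a given $\hat\sigma$. Theorems~\ref{thm:main} and \ref{thm:noprior} thus remain valid under such contamination, with $\Delta + m$ in place of $\Delta$.
\end{Remark}

\subsection{Large-sample theory with random covariates}\label{sec:random}

We now take IID covariates, as in the large-sample theory of \cite{gagnon}, but we let the dimension and the prior vary.

\begin{Assumption}\label{ass:design}
 The $\bx_i$ are IID and independent of the errors. There is a constant $b$, not depending on $n$, such that $\E[(\bx_1^T\bv)^2] \leq b$ and $\Prob(|\bx_1^T\bv| \leq s) \leq bs$ for all unit vectors $\bv$ and all $s > 0$. Also, $\bSigma = \tau^2\bI$, with $\tau/\sigma_0$ bounded away from $0$.
\end{Assumption}

An intercept together with independent standard normal covariates satisfies the conditions with $b = 2$. Let $L = \log(\tau\sqrt{p}/\sigma_0)$. The role of the price is played by $pL/n$ for all observations. We denote the Kullback--Leibler divergence by $\KL$.

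\begin{Theorem}\label{thm:random}
 Suppose Assumptions~\ref{ass:error}--\ref{ass:design} hold and $pL/n \to \bar c \in [0, \infty]$. The following limits hold in probability.
 \begin{description}
  \item[(a)] For any $\bar c$, if $H(\hat\bbeta) \geq \sup H - 1$, then $\|\hat\bbeta - \bbeta_0\|/\sigma_0 \to 0$.
  \item[(b)] If $\bar c < J$, then $\pi(\|\bbeta - \bbeta_0\| \leq \delta\sigma_0 \mid \by) \to 1$ for all $\delta > 0$.
  \item[(c)] If $\bar c > J$, then $p^{-1}\KL(\pi(\,\cdot \mid \by) \,\|\, \pi) \to 0$. In particular, the TV distance between the marginal posterior and the marginal prior of $\beta_j$, averaged over $j = 1, \ldots, p$, tends to $0$.
  \item[(d)] If $\bar c > J$ and $\bbeta_0$ is instead drawn from $\pi$, independently of the covariates and errors, then $\pi'(\|\bbeta - \bbeta_0\| \leq r\sigma_0 \mid \by) \to 0$ for every sequence of proper priors $\pi'$ and all $r > 0$.
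 \end{description}
\end{Theorem}

Suppose first that $\tau$ and $\sigma_0$ are fixed. If $p \sim \kappa n/\log n$, then $\bar c = \kappa/2$, so the critical dimension is
\[
 p \sim \frac{2Jn}{\log n} \approx \frac{8.5\,n}{\log n}.
\]
Between this dimension and $o(n)$, the M-estimator is consistent and its generalized Bayesian counterpart is not, whatever the prior in the sense of Result (d). This failure needs neither outliers nor a diverging prior variance.

Suppose instead that $p$ is fixed. The threshold is then $\log(\tau/\sigma_0) \sim Jn/p$. Beyond it, Result (c) says that the whole posterior merges with the prior in TV distance.

\section{Second example: Development triangles}\label{sec:triangle}

A development triangle with $N$ accident years has one observation in each cell $(i, j)$ with $i, j \geq 0$ and $i + j \leq N - 1$. Here $i$ is the accident year and $j$ the development year. As in \cite{gagnon}, where $N = 10$, the mean log-payment in cell $(i, j)$ is the sum of an intercept, an effect of accident year $i$ and an effect of development year $j$. The effects of index $0$ are set to zero. Thus $n = N(N+1)/2$ and $p = 2N - 1$.

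We use the word \emph{year} for any of the $2N$ rows and columns. The \emph{size} of a year is its number of observations, $N - i$ or $N - j$. We take $\bSigma = \tau^2\bI$ and let $\ell^* = 1 - 1/\sqrt2 \approx 0.293$.

\begin{Theorem}\label{thm:triangle}
 Suppose Assumptions~\ref{ass:error}--\ref{ass:regime} hold and $\log(\tau/\sigma_0)/(JN) \to \ell \in (0, \infty)$ as $N \to \infty$. Let $\delta > 0$.
 \begin{description}
  \item[(a)] If $\ell < \ell^*$, then, among the cells whose two years have size at least $(\ell + \delta)N$, the posterior expected number with $|t_{ij}| > \delta$ is $o_P(n)$.
  \item[(b)] If $\ell < \ell^*$, then the TV distance between the joint posterior and the joint prior of the effects of all years of size at most $(\ell - \delta)N$ tends to $0$ in probability.
  \item[(c)] If $\ell > \ell^*$, then $\TV(\pi(\,\cdot \mid \by), \pi) \to 0$ in probability.
 \end{description}
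\end{Theorem}

Results (a) and (b) agree with the informal rule of Section~\ref{sec:example1}, applied year by year. The triangle is eroded from its two thin corners, which matter most for reserving. A proportion $2\ell^2$ of the observed cells is lost, but a proportion $4\ell(1 - \ell)$ of the cells to be predicted involves an effect about which nothing has been learned. For $\ell = 0.1$, these proportions are $2\%$ and $36\%$.

Result (c) shows that the year-by-year rule is wrong in general. Just below $\ell^*$, a proportion close to $2\sqrt2 - 2 \approx 83\%$ of the cells is fitted. Just above, the entire data set is ignored, including years whose size is more than three times what that rule requires. The reason is that each cell informs two effects but contributes its capacity only once.

For a triangle of any size, including $N = 10$, the bound \eqref{eq:single} applies to the last accident year and to the last development year.

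\section{Conclusion}\label{sec:conclusion}

We asked which non-outliers are rejected by Tukey's biweight posterior, and found that they are those whose price exceeds the capacity of the model. The posterior agrees with the M-estimator on the cheap observations, and cannot be made to agree on the expensive ones by changing the shape of the prior. Since the prices depend on the responses only through the error scale, they can be evaluated before any posterior sampling. When some of them exceed $J$, the practitioner can supply more prior information, increase $w$ and lose the calibration, or increase $k$ and reject outliers less readily.

Our proofs use only that $u$ is non-negative, non-zero, even, non-increasing on $[0, \infty)$, compactly supported and twice continuously differentiable. They thus cover other losses with a finite rejection point. They do not cover $p$ proportional to $n$, nor prices at the threshold. The constants are not explicit, so the asymptotic thresholds are only a guide in small samples. We have also assumed, rather than proved, that the scale estimator is consistent when $p$ grows.

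Related ideas appear in other areas. For two-way tables, \eqref{eq:post} resembles a Potts model with about $\tau/\sigma_0$ states. It is known that the partition function of that model is governed by a submodular minimization when the number of states is large \citep{angles}, and our approach is indebted to this analogy. The dichotomy in Theorem~\ref{thm:random} recalls the all-or-nothing phenomenon of \cite{reeves}. There, estimation is impossible in the ``nothing'' phase; here, it is achieved by minimizing the very loss that defines the posterior. Finally, \cite{mcalinn} characterize when a loss-based update is an ordinary Bayesian one. Our results quantify one consequence of using an update that is not.

\appendix

\section{Proofs and auxiliary results}\label{sec:proofs}

The proofs follow the order of the statements. They rely on Lemmas~\ref{lem:U}--\ref{lem:tv}, which are stated and proved at the end. By a change of units, we take $\sigma_0 = 1$. The constant $C$ may change from line to line, and never depends on $n$, $p$, the design or the prior. ``With high probability'' means with probability tending to $1$. For a positive definite matrix $\bV$, we write
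\[
 \cI_{\bV}(S) = \tfrac12\log\det(\bI + \bX_S\bV\bX_S^T), \qquad \bV_S = (\bSigma^{-1} + \bX_S^T\bX_S)^{-1}.
\]
By Sylvester's determinant identity, for disjoint $S$ and $B$,
\begin{equation}\label{eq:cond}
 \cI(S) = \cI_{\bSigma}(S) = \tfrac12\log(\det\bSigma/\det\bV_S), \qquad \cI(B \mid S) = \cI_{\bV_S}(B).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:prices}]
The matrix $\bV_S$ decreases as $S$ grows. By \eqref{eq:cond}, $\cI(B \mid S)$ is therefore non-negative and non-increasing in $S$, among sets $S$ disjoint from $B$. Given $S$, put $B_j = S \cap (S_j \setminus S_{j-1})$. Then
\[
 \cI(S) = \sum_j \cI(B_j \mid S \cap S_{j-1}) \geq \sum_j \cI(B_j \mid S_{j-1}) \geq \sum_j \lambda_j|B_j| = c(S).
\]
The ratio achieved by $S_{j+1}$ at step $j$ is a weighted average of $\lambda_j$ and $\lambda_{j+1}$, and it is at least $\lambda_j$. Hence $\lambda_j \leq \lambda_{j+1}$, and $G$ is one of the $S_j$. Telescoping gives $c(G) = \cI(G)$. Finally, $c(B) = c(B \cup G) - c(G) \leq \cI(B \mid G)$.
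\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove a slightly more general statement, which is needed for Theorem~\ref{thm:triangle}. Let $(c_i)$ be any vector such that, for some $\Delta' \geq 0$ and with $R = \{i : c_i < J\}$,
\begin{equation}\label{eq:approx}
 c(S) \leq \cI(S) \ \text{ for all } S, \qquad \cI(R) \leq c(R) + \Delta'.
\end{equation}
We show that the theorem holds for this vector, with $\Delta + D^2 + \Delta'$ in place of $\Delta + D^2$. The prices satisfy \eqref{eq:approx} with $\Delta' = 0$. Put $F = \sum_i (J - c_i)_+ = J|R| - c(R)$.

By Lemmas~\ref{lem:U} and \ref{lem:dev}, with probability at least $1 - \alpha$,
\begin{equation}\label{eq:unif}
 \sup_{\bbeta}\Big|H(\bbeta) - \sum_{i=1}^n U(t_i)\Big| \leq C\Delta.
\end{equation}
We work on this event.

We first bound $Z$ from below. Let $Q = \cN(\bbeta_0, \bV_R)$. Since $\bV_R \preceq \bSigma$, \eqref{eq:cond} gives
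\[
 \KL(Q \,\|\, \pi) = \tfrac12\{\tr(\bSigma^{-1}\bV_R) - p + D^2\} + \cI(R) \leq D^2/2 + \cI(R).
\]
Also, $\int \sum_{i \in R} t_i^2 \, \dd Q = \tr(\bX_R^T\bX_R\bV_R) \leq p$. We use Jensen's inequality, then the bounds $U(t_i) \geq J - Ct_i^2$ for $i \in R$ and $U(t_i) \geq 0$ for $i \notin R$:
\begin{equation}\label{eq:lower}
 \log Z \geq \int H \, \dd Q - \KL(Q \,\|\, \pi) \geq J|R| - \cI(R) - C\Delta - D^2/2 \geq F - C(\Delta + D^2 + \Delta').
\end{equation}

We next derive an upper bound. Let $S(\bbeta) = \{i : |t_i| \leq M\}$ and
\[
 \Lambda(\bbeta) = \sum_{i \in S(\bbeta)} \{J - U(t_i) + (c_i - J)_+\} + \sum_{i \notin S(\bbeta)} (J - c_i)_+.
\]
Every term of $\Lambda$ is non-negative. Since $J + (c_i - J)_+ = c_i + (J - c_i)_+$,
\[
 \sum_{i \in S(\bbeta)} U(t_i) + \Lambda(\bbeta) = F + c(S(\bbeta)) \leq F + \cI(S(\bbeta)).
\]
By Lemma~\ref{lem:U}, $\sum_{i \notin S(\bbeta)} U(t_i) \leq nkw/M \leq kw\sqrt{np}$. Lemma~\ref{lem:ball} then yields
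\begin{equation}\label{eq:upper}
 \int \e^{H + \Lambda} \, \dd\pi \leq \e^{F + C\Delta}\int \e^{\cI(S(\bbeta))} \, \pi(\dd\bbeta) \leq \e^{F + C\Delta} M^p(\e n/p)^{3p} \leq \e^{F + C\Delta},
\end{equation}
because $p\log M = \sqrt{np}$ and $p\log(\e n/p) \leq 2\sqrt{np}$.

As $\Lambda \geq 0$, Result (a) follows from \eqref{eq:lower} and \eqref{eq:upper}. Dividing \eqref{eq:upper} by $Z$ and applying Jensen's inequality, we also obtain $\E[\Lambda \mid \by] \leq C(\Delta + D^2 + \Delta')$. Each index counted in Result (b) contributes at least $\min\{\delta, J - U(\delta)\} > 0$ to $\Lambda$. Each index counted in Result (c) contributes at least $\delta$. This proves both results.

For Result (d), the inequality $H(\hat\bbeta) \geq H(\bbeta_0) - 1$ and \eqref{eq:unif} give $\sum_i \{J - U(t_i(\hat\bbeta))\} \leq C\Delta$. Each index with $|t_i(\hat\bbeta)| > \delta$ contributes at least $J - U(\delta)$ to this sum.
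\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whole}]
Let $H_S$ be the sum in \eqref{eq:post} restricted to $S$, and let $B = B(\bbeta) = \{i \notin G : |t_i| \leq n\}$. Since $\E|\varepsilon_1| < \infty$, with high probability $\max_i|\varepsilon_i| \leq n/2$. Also, $1/2 \leq \hat\sigma \leq 2$ with high probability. For large $n$, every $i \notin G \cup B$ then has $|y_i - \bx_i^T\bbeta| > k\hat\sigma$, so that $H = H_G + H_B$.

The set $B$ ranges over a deterministic family of at most $(\e n)^{2p}$ sets, by \eqref{eq:count} below. We apply Lemma~\ref{lem:dev} to each of them with $s = 3p\log(\e n)$ and take a union bound. With high probability, for all $\bbeta$,
\[
 H_B(\bbeta) \leq J|B| + C\sqrt{|B|\,p\log n} + w|B|\,|\log\hat\sigma| \leq (J + \delta/2)|B| + Cp\log n.
\]
Define $\eta \in (0, 1/2)$ by $1 - 2\eta = (J + \delta/2)/(J + \delta)$. By Proposition~\ref{prop:prices}, $(J + \delta)|B| \leq c(B) \leq \cI(B \mid G)$. On the set $E = \{\bbeta : B(\bbeta) \cap A \neq \emptyset\}$, we have $\cI(B \mid G) \geq \Gamma_n$. Therefore,
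\begin{equation}\label{eq:HB}
 \ind_E \, \e^{H_B} \leq \exp\{-\eta\Gamma_n + Cp\log n + (1 - \eta)\,\cI(B \mid G)\}.
\end{equation}

We now fix the data and integrate over the prior. Let $\bV = (\bSigma^{-1} + n\bX_G^T\bX_G)^{-1}$. A draw from $\pi$ can be written as $\bbeta = \tilde\bbeta + \bv$, with $\tilde\bbeta \sim \cN(\bmu, \bSigma - \bV)$ and $\bv \sim \cN(\mathbf 0, \bV)$ independent. As $u$ is Lipschitz,
\[
 |H_G(\bbeta) - H_G(\tilde\bbeta)| \leq T := C\sqrt n\,\|\bX_G\bv\|.
\]
The covariance matrix of $\sqrt n\,\bX_G\bv$ has rank at most $p$ and eigenvalues at most $1$. Hence $\E[\exp(n\|\bX_G\bv\|^2/4)] \leq 2^{p/2}$. It follows that $\E[\e^{T/\eta}] \leq \e^{Cp}$ and $\E[\e^{-T}] \geq 1/\E[\e^T] \geq \e^{-Cp}$. In particular,
\begin{equation}\label{eq:ZG}
 Z \geq \int \e^{H_G} \, \dd\pi \geq \e^{-Cp}\,\E[\e^{H_G(\tilde\bbeta)}].
\end{equation}

Since $\bV_G \preceq n\bV$, \eqref{eq:cond} gives $\cI(B \mid G) \leq \cI_{\bV}(B) + (p/2)\log n$. Lemma~\ref{lem:ball}, applied to $\bv$ given $\tilde\bbeta$, then shows that $\E[\e^{\cI(B \mid G)} \mid \tilde\bbeta] \leq \e^{Cp\log n}$. By H\"older's inequality with exponents $1/\eta$ and $1/(1 - \eta)$,
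\[
 \E\big[\e^{T + (1 - \eta)\cI(B \mid G)} \,\big|\, \tilde\bbeta\big] \leq \e^{Cp\log n}.
\]
Together with \eqref{eq:HB}, this gives $\int_E \e^H \dd\pi \leq \e^{-\eta\Gamma_n + Cp\log n}\,\E[\e^{H_G(\tilde\bbeta)}]$. By \eqref{eq:ZG},
\[
 \pi(E \mid \by) \leq \e^{-\eta\Gamma_n + Cp\log n} \to 0.
\]
For large $n$, $A$ is disjoint from $G$. Outside $E$, every residual indexed by $A$ thus exceeds $k\hat\sigma$ in absolute value, which proves Result (a). Result (b) follows from Lemma~\ref{lem:tv} with $h = H_A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noprior}]
Let $G = \{i : c_i < J + \delta\}$. This time we decompose the true coefficients: $\bbeta_0 = \tilde\bbeta + \bv$, with $\tilde\bbeta \sim \cN(\bmu, \bSigma - \bV_G)$ and $\bv \sim \cN(\mathbf 0, \bV_G)$ independent. Define
\[
 \tilde H(\bbeta) = \sum_{i \in G} U(\bx_i^T(\bbeta - \tilde\bbeta)), \qquad B(\bbeta) = \{i \notin G : |\bx_i^T(\bbeta - \tilde\bbeta - \bv)| \leq M\}.
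\]
The count in the theorem is $|B(\bbeta)|$. As $U$ is Lipschitz, $|\sum_{i \in G} U(t_i) - \tilde H(\bbeta)| \leq C\sqrt n\,\|\bX_G\bv\|$ for all $\bbeta$. Moreover, $\E\|\bX_G\bv\|^2 \leq p$. We combine Markov's inequality, \eqref{eq:unif} and the bound $nU(M) \leq kw\sqrt{np}$. With probability at least $1 - \alpha/2$, for all $\bbeta$,
\[
 \tilde H(\bbeta) - C\Delta \leq H(\bbeta) \leq \tilde H(\bbeta) + J|B(\bbeta)| + C\Delta.
\]
Let $\tilde\pi$ be the probability measure proportional to $\e^{\tilde H}\dd\pi'$. On this event, Proposition~\ref{prop:prices} and \eqref{eq:cond} give
\[
 \int \e^{\delta|B(\bbeta)|} \, \pi'(\dd\bbeta \mid \by) \leq \e^{C\Delta}\int \e^{(J + \delta)|B(\bbeta)|} \, \tilde\pi(\dd\bbeta) \leq \e^{C\Delta}\int \e^{\cI_{\bV_G}(B(\bbeta))} \, \tilde\pi(\dd\bbeta).
\]
The measure $\tilde\pi$ depends on $\tilde\bbeta$ but not on $\bv$. We apply Lemma~\ref{lem:ball} to $\bv$, for fixed $\bbeta$ and $\tilde\bbeta$. By Fubini's theorem, the last integral has expectation at most $M^p(\e n/p)^{3p} \leq \e^{7\sqrt{np}}$. It is thus at most $(2/\alpha)\e^{7\sqrt{np}}$ with probability at least $1 - \alpha/2$. Jensen's inequality, applied to the left-hand side, completes the proof.
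\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Write $\bv = \bbeta - \bbeta_0$ and $\bar U(\bv) = \E[U(\bx_1^T\bv)] \leq J$. We collect four facts.

First, Lemmas~\ref{lem:U} and \ref{lem:dev} give $\sup_{\bbeta}|H(\bbeta) - n\bar U(\bv)| = o_P(n)$.

Second, $\bar U(\bv) \geq J - C\|\bv\|^2$. If $\|\bv\| \geq \delta$, then $\Prob(|\bx_1^T\bv| \leq \delta/(2b)) \leq 1/2$, so that $\bar U(\bv) \leq J - \eta_\delta$, where $\eta_\delta = \{J - U(\delta/(2b))\}/2 > 0$.

Third, the function $q(t) = \Prob(|\varepsilon_1 - t| \leq 2k)$ is even, is decreasing in $|t|$ and has integral $4k$. Let $a(s)$ be the half-length of the interval $\{q > s\}$. Then
\begin{equation}\label{eq:hit}
 \Prob(|\varepsilon_1 - \bx_1^T\bv| \leq 2k) \leq \int_0^1 \Prob(|\bx_1^T\bv| \leq a(s)) \, \dd s \leq \frac{b}{\|\bv\|}\int_0^1 a(s) \, \dd s = \frac{2kb}{\|\bv\|}.
\end{equation}
In particular, $\bar U(\bv) \leq 2kbw/\|\bv\|$.

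Fourth, the unit ball of $\re^p$ has volume between $(2/\sqrt p)^p$ and $(2\pi\e/p)^{p/2}$. Hence
\begin{equation}\label{eq:vol}
 \pi(\text{any ball of radius } r) \leq (r\,\e^{1/2 - L})^p.
\end{equation}
For fixed $r > 0$, the prior density is at least $\tau^{-p}\e^{-O(p)}$ on $\{\|\bv\| \leq r\}$, since $D^2 = O(p)$ and $\tau$ is bounded below. Thus $\pi(\|\bv\| \leq r) = \e^{-pL + O(p)}$.

Result (a) follows from the first two facts and $H(\hat\bbeta) \geq H(\bbeta_0) - 1$.

For Result (b), we integrate over a small ball. For every $\eta > 0$, this gives $Z \geq \e^{n(J - \bar c - \eta)}$ with high probability. Choose $r > \delta$ with $2kbw/r \leq (J - \bar c)/2$. Then
\[
 \int_{\|\bv\| > r} \e^H \dd\pi \leq \e^{n(J - \bar c)/2 + o_P(n)}, \qquad \int_{\delta < \|\bv\| \leq r} \e^H \dd\pi \leq \e^{n(J - \bar c - \eta_\delta) + o_P(n)}.
\]
Taking $\eta$ small shows that both integrals are $o_P(Z)$.

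We turn to Result (c). For large $n$, $L \geq Jn/p$, so $L \to \infty$. By \eqref{eq:vol}, there are $\gamma \in (0, 1)$ and $\eta > 0$ such that, for large $n$, every ball of radius $\e^{\gamma L}$ has prior probability at most $\e^{-(J + 2\eta)n}$. Let $E = \{\|\bv\| \leq \e^{\gamma L}\}$. Since $Z \geq 1$ and $\sup H \leq nJ + o_P(n)$, we have $\pi(E \mid \by) \leq \e^{-\eta n}$ with high probability.

Let $m(\bv) = \#\{i : |\varepsilon_i - \bx_i^T\bv| \leq 2k\}$, so that $H \leq wm$ when $\hat\sigma \leq 2$. Let $W = \int \exp(2wm\ind_{E^{\mathsf c}}) \, \dd\pi \geq 1$. For fixed $\bv$, the variable $m(\bv)$ is binomial, and \eqref{eq:hit} gives
\[
 0 \leq \E[\log W] \leq \log\E[W] \leq Cn\e^{-\gamma L} \leq CpL\e^{-\gamma L} = o(p).
\]
By $Z \geq 1$ and Jensen's inequality, with high probability,
\begin{align*}
 \KL(\pi(\,\cdot \mid \by) \,\|\, \pi) \leq \E[H \mid \by] &\leq nw\,\pi(E \mid \by) + \log\E[\exp(H\ind_{E^{\mathsf c}}) \mid \by] \\
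 &\leq nw\e^{-\eta n} + \log(\e^{-\eta n} + W).
\end{align*}
The right-hand side is $o_P(p)$. As $\pi$ is a product measure, the sum of the marginal divergences is at most the joint divergence. Pinsker's inequality gives the statement about marginals.

For Result (d), Fubini's theorem gives $\E[\pi'(E)] \leq \e^{-(J + 2\eta)n}$, the expectation being over $\bbeta_0$. The normalizing constant under $\pi'$ is also at least $1$. Hence $\pi'(E \mid \by) \leq \e^{nJ + o_P(n)}\pi'(E)$, which tends to $0$ in probability by Markov's inequality. Finally, $\e^{\gamma L} \geq r$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triangle}]
Let $K = \log\tau = J\ell N + o(N)$, and take $N$ large. We view the years as the vertices of a bipartite graph whose edges are the cells. The matrix $\bX_S$ has the same column space as the edge--vertex incidence matrix of $S$. Its rank $\rk(S)$ is therefore the number of years met by $S$ minus the number of connected components of $S$.

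The non-zero eigenvalues of the integer matrix $\bX_S^T\bX_S$ are at most its trace, and so at most $3n$. Their product is, up to sign, a coefficient of the characteristic polynomial, so it is at least $1$. Thus
\begin{equation}\label{eq:rank}
 K\rk(S) \leq \cI(S) \leq K\rk(S) + N\log(1 + 3n).
\end{equation}

\emph{Step 1: the densest part of the triangle.} Let $d = \max_{S \neq \emptyset}|S|/\rk(S)$. Both $|S|$ and $\rk(S)$ are additive over components, so the maximum is attained by a connected set. A connected set meeting $a$ rows and $a'$ columns has rank $s = a + a' - 1$. Its cardinality is largest when it contains all cells common to the first $a$ rows and the first $a'$ columns. That cardinality is $aa' - (s - N)_+(s - N + 1)/2$. For given $s$, it is maximized by taking $|a - a'| \leq 1$. Writing $x = s/N$, we obtain
\[
 d = N\max_{0 < x \leq 2}\left\{\frac x4 - \frac{(x - 1)_+^2}{2x}\right\} + O(1) = \ell^*N + O(1).
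\]
Indeed, the expression in braces is at most $1/4$ for $x \leq 1$. For $x \geq 1$, it equals $1 - x/4 - 1/(2x)$, whose maximum is $\ell^*$, attained at $x = \sqrt2$.

\emph{Step 2: approximate prices.} In this proof, we set
\[
 c_{ij} = \frac{K}{\min(N - i, \, N - j, \, d)}
\]
and verify \eqref{eq:approx} with $\Delta' = o(n)$. Call a year \emph{thin} if its size is less than $d$. No cell has two thin years, since $(N - i) + (N - j) > N > 2d$. Given $S$, let $S'$ be the set of its cells with no thin year, and let $h$ be the number of thin years met by $S$. The cells of a thin year have total price $K$, and each thin year met by $S$ raises the rank by at least one. Hence
\[
 c(S) \leq K(|S'|/d + h) \leq K(\rk(S') + h) \leq K\rk(S) \leq \cI(S).
\]

If $\ell > \ell^*$, then $c_{ij} \geq K/d \to J\ell/\ell^* > J$, so $R = \{c_{ij} < J\}$ is empty and \eqref{eq:approx} holds.

If $\ell < \ell^*$, then $K/J < d$. The set $R$ consists of the $n'$ cells with no thin year, and of all cells of the $h'$ thin years of size greater than $K/J$. Thus $c(R) = K(n'/d + h')$. Since $(1 - \ell^*)^2 = 1/2$,
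\[
 n' = N^2/2 - d^2 + O(N) = 2\ell^*(1 - \ell^*)N^2 + O(N).
\]
So $n'/d = 2(1 - \ell^*)N + O(1)$, which is the number of years that are not thin, up to $O(1)$. Consequently, $\rk(R) \leq n'/d + h' + O(1)$. By \eqref{eq:rank}, $\cI(R) \leq c(R) + O(N\log N)$, as required.

The conclusions of Theorem~\ref{thm:main} therefore hold for $(c_{ij})$, with bounds that are $o_P(n)$. When $\ell < \ell^*$, the cells in Result (a) have $c_{ij} \leq J\ell/\min(\ell + \delta, \ell^*) + o(1)$, which stays below $J$ by a fixed margin. Result (a) follows.

\emph{Step 3: Result (b).} The cells with $i, j < N/2$ have price $K/d \to J\ell/\ell^* < J$. By Step 2, the posterior mean of $\sum_{i, j < N/2}\min(|t_{ij}|, 1)$ is $o_P(N^2)$. Fix $\eta > 0$. Let $E$ be the set of $\bbeta$ for which there are $i_0, j_0 < N/2$ with
\[
 \sum_{j < N/2}\min(|t_{i_0j}|, 1) \leq \eta N, \qquad \sum_{i < N/2}\min(|t_{ij_0}|, 1) \leq \eta N.
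\]
By Markov's inequality, $\pi(E \mid \by) \to 1$ in probability.

Let $\mathcal T$ be the set of years of size at most $(\ell - \delta)N$. These years have index greater than $N/2$, and the other year of each of their cells has index less than $N/2$. Thus $E$ does not involve the effects of the years in $\mathcal T$. Given the other coefficients, these effects are independent under the posterior. Each has a conditional density proportional to its prior density times $\e^{H'}$, where $H'$ is the part of $H$ coming from its cells.

Consider a row $i \in \mathcal T$; columns are treated in the same way. The difference $t_{ij} - t_{i_0j}$ does not depend on $j$, and $|u(z + t) - u(z)| \leq C\min(|t|, 1)$. On $E$, whatever the effect of row $i$,
\[
 H' \leq \sup_{t \in \re}\sum_{j=0}^{N - 1 - i}u(\varepsilon_{ij} - t) + C\eta N + wN|\log\hat\sigma|.
\]
We apply Lemma~\ref{lem:dev} in dimension one with $s = 2\log N$, and take a union bound over $\mathcal T$. With high probability, all these suprema are at most $J(\ell - \delta)N + C\sqrt{N\log N}$. For $\eta$ small enough, we get $H' \leq J(\ell - \delta/2)N$.

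Moreover, $H'$ vanishes unless the effect lies in one of at most $N$ intervals of length $2k\hat\sigma$. When $\hat\sigma \leq 2$, these have total prior probability at most $CN\e^{-K}$. The conditional normalizing constant is thus at most
\[
 1 + CN\e^{J(\ell - \delta/2)N - K} \leq 1 + \e^{-J\delta N/3}.
\]
By Lemma~\ref{lem:tv} and conditional independence, the TV distance in Result (b) is at most $\pi(E^{\mathsf c} \mid \by) + 2N\e^{-J\delta N/3}$ with high probability.

\emph{Step 4: Result (c).} Let $B = B(\bbeta)$ be the set of cells whose absolute residual is at most $k\hat\sigma$. With high probability, $\hat\sigma \leq 2$ and $\max|\varepsilon_{ij}| + 2k \leq n \leq M$, so that $|t_{ij}| \leq M$ on $B$. Fix $\eta > 0$ with $w\eta < J\ell$. All prices exceed $J$ by a fixed margin, so Step 2 gives $\pi(|B| > \eta^2N^2 \mid \by) \to 0$ in probability.

Suppose that $|B| \leq \eta^2N^2$ and $\rk(B) = r \geq 1$. Then $B$ meets at most $2r$ years, so $|B| \leq r^2$. Hence $|B| \leq \eta Nr$ and $H \leq w\eta Nr$. Also, $B$ contains one of the at most $n^r$ sets $S$ with $|S| = \rk(S) = r$. For such a set, $\det(\bX_S\bX_S^T) \geq 1$. The prior density of $\bX_S\bbeta$ is then at most $\e^{-Kr}$, which gives $\pi(S \subseteq B) \leq (4k\e^{-K})^r$. Since $Z \geq 1$,
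\[
 \pi(1 \leq |B| \leq \eta^2N^2 \mid \by) \leq \sum_{r \geq 1}\big(4kn\,\e^{w\eta N - K}\big)^r \to 0.
\]
Thus $\pi(H > 0 \mid \by) \to 0$ in probability, and Lemma~\ref{lem:tv} gives Result (c).
\end{proof}

\begin{Lemma}\label{lem:U}
 Under Assumption~\ref{ass:error}, $U$ is even, Lipschitz and strictly decreasing on $[0, \infty)$, and $J - Ct^2 \leq U(t) \leq kw/|t|$. Also, $|u(z/\sigma) - u(z)| \leq w|\log\sigma|$ for all $z \in \re$ and $\sigma > 0$.
\end{Lemma}

\begin{proof}
There are radii $r(s) \in (0, k)$ such that
\begin{equation}\label{eq:layer}
 u(z) = \int_0^w \ind\{|z| < r(s)\} \, \dd s.
\end{equation}
For $r > 0$, the function $t \mapsto \Prob(|\varepsilon_1 - t| < r)$ is even and absolutely continuous. Its derivative is $f_0(t + r) - f_0(t - r) < 0$ for almost all $t > 0$. Hence $U$ is even and strictly decreasing on $[0, \infty)$, and $2|t|U(t) \leq \int U = \int u \leq 2kw$. The functions $u'$ and $u''$ are bounded, so $U'$ and $U''$ obey the same bounds. With $U'(0) = 0$, this gives the Lipschitz property and the lower bound. Finally, $|zu'(z)| \leq 6w\max_{0 \leq x \leq 1}x(1 - x)^2 = 8w/9$, which gives the last claim.
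\end{proof}

The next two lemmas use a standard count. Let $m \geq p$, and fix $\bx_1, \ldots, \bx_m \in \re^p$ and real numbers $a_1, \ldots, a_m$. The sets $\{i : \bx_i^T\bv \geq a_i\}$, $\bv \in \re^p$, form a class of Vapnik--Chervonenkis (VC) dimension at most $p$. By Sauer's lemma, there are at most $(\e m/p)^p$ of them. Intersecting two such classes, we obtain, for any $r > 0$,
\begin{equation}\label{eq:count}
 \#\big\{\{i : |\bx_i^T\bv - a_i| \leq r\} : \bv \in \re^p\big\} \leq (\e m/p)^{2p}.
\end{equation}
The same bound holds with $< r$ in place of $\leq r$.

\begin{Lemma}\label{lem:dev}
 Let $(\bx_i, \varepsilon_i)$, $i \in S$, be independent, the $\bx_i$ being possibly deterministic. For every $s > 0$, with probability at least $1 - \e^{-s}$,
 \[
  \sup_{\bv \in \re^p}\Big|\sum_{i \in S}\big\{u(\varepsilon_i - \bx_i^T\bv) - \E[u(\varepsilon_i - \bx_i^T\bv)]\big\}\Big| \leq C\sqrt{|S|(p + s)}.
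 \]
\end{Lemma}

\begin{proof}
By continuity, the supremum may be restricted to rational $\bv$. For fixed $r$, the slabs $\{(\bx, \varepsilon) : |\varepsilon - \bx^T\bv| < r\}$ form a class of VC dimension at most $10p$, by \eqref{eq:count} and $(10\e)^2 < 2^{10}$. For $m$ independent points and a class of VC dimension $d \geq 1$, the expected uniform deviation of the counts from their means is at most an absolute constant times $\sqrt{md}$. This is Theorem 8.3.23 of \cite{vershynin}, whose proof by symmetrization and chaining does not use that the points are identically distributed. By \eqref{eq:layer}, the supremum in the lemma thus has mean at most $C\sqrt{|S|p}$. Changing one pair changes it by at most $w$. By the inequality of \cite{mcdiarmid}, it exceeds its mean by more than $w\sqrt{|S|s/2}$ with probability at most $\e^{-s}$.
\end{proof}

\begin{Lemma}\label{lem:ball}
 Let $\bv$ be a normal vector in $\re^p$ with covariance matrix $\bV$ and any mean. Let $A \subseteq \{1, \ldots, n\}$, $a_i \in \re$ and $r \geq 1$, and put $S(\bv) = \{i \in A : |\bx_i^T\bv - a_i| \leq r\}$. Then
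 \[
  \E\big[\e^{\cI_{\bV}(S(\bv))}\big] \leq r^p(\e n/p)^{3p}.
 \]
\end{Lemma}

\begin{proof}
Let $\lambda = p/(nr^2) \leq 1$. On the event $S(\bv) = S$, we have $\lambda\sum_{i \in S}(\bx_i^T\bv - a_i)^2 \leq p$. By Markov's inequality and a Gaussian integral,
\[
 \Prob(S(\bv) = S) \leq \e^{p/2}\,\E\Big[\exp\Big\{-\frac\lambda2\sum_{i \in S}(\bx_i^T\bv - a_i)^2\Big\}\Big] \leq \e^{p/2}\det(\bI + \lambda\bX_S\bV\bX_S^T)^{-1/2}.
\]
The matrix $\bX_S\bV\bX_S^T$ has at most $p$ non-zero eigenvalues, and $1 + \lambda x \geq \lambda(1 + x)$. The right-hand side is thus at most $r^p(\e n/p)^{p/2}\e^{-\cI_{\bV}(S)}$. We multiply by $\e^{\cI_{\bV}(S)}$ and sum over the possible sets $S$, of which there are at most $(\e n/p)^{2p}$ by \eqref{eq:count}.
\end{proof}

\begin{Lemma}\label{lem:tv}
 Let $\nu$ and $\nu'$ be probability measures with $\dd\nu'/\dd\nu = \e^h/z$, where $h \geq 0$. Then
 \[
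  \TV(\nu', \nu) \leq 1 - 1/z \leq \min\{z - 1, \ \nu'(h > 0)\}.
 \]
\end{Lemma}

\begin{proof}
We have $\nu' \geq \nu/z$, which gives the first inequality. The second follows from $z \geq 1$ and $\nu'(h = 0) = \nu(h = 0)/z \leq 1/z$.
\end{proof}

\end{document}
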